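# Concave Component Loss Functions and Perfect Simple Structure: A Short Proof for the Orthogonal Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jennrich (2004) proved that an orthogonal rotation with perfect simple structure minimizes, over all orthogonal rotations, any criterion obtained by summing a concave function of the squared loadings. A proof consisting of one displayed line is given. It rests on the observation that rotating a perfect simple structure averages its squared loadings, and it uses an averaging device due to Schur (1923). No auxiliary theorem, normalization, or induction is needed. The same line gives uniqueness up to the order and signs of the columns, provided each column has a loading $a$ for which the loss is nonlinear on $[0,a^2]$. It also applies to concave losses of whole columns of squared loadings, and hence to varimax.

Key words: Factor analysis, orthogonal rotation, component loss criteria, concavity, doubly stochastic matrices, varimax.

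## 1 Introduction

A loading matrix has perfect simple structure when no row contains more than one nonzero element. If some rotation has this form, one wants a rotation criterion to select it. Building on Katz and Rohlf (1974) and Rozeboom (1991), Jennrich (2004) studied criteria that assign a loss to each squared loading and add the results. His main result, Theorem 3 of that paper, is that in the orthogonal case a concave loss makes perfect simple structure optimal. Bernaards and Jennrich (2003) had reached the same conclusion for orthomax criteria with $0\le\gamma\le1$. Oblique counterparts, under different assumptions on the loss, are due to Jennrich (2006) and to Liu, Wallin, Chen, and Moustaki (2023).

Jennrich's proof has two stages. The first solves an extremal problem for mass distributions with a fixed total. The second uses the invariance of the communalities to apply that solution to each row of a loading matrix. This reduction discards the rotation matrix, and the weights needed to apply concavity must then be constructed.

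We keep the rotation matrix, because its squared elements already are the required weights. The theorem then follows from one use of the definition of concavity.

Using the squared elements of an orthogonal matrix as weights is an old idea. It is how Schur (1923) compared the diagonal of a symmetric matrix with its eigenvalues. Comon (1994) and Rohe and Zeng (2023) use such weights for fourth order criteria. Voss, Belkin, and Rademacher (2014) use the squared coordinates of a single unit vector to recover one axis at a time by convex maximization. What is offered here is the application of this idea to Jennrich's theorem.

## 2 Rotations and component losses

Let $A$ be a $p$ by $k$ initial loading matrix. By a rotation of $A$ we mean a matrix $\Lambda=AT$ with $T$ orthogonal. A component loss function (CLF) is a real valued function $h$ on an interval containing the squared loadings of all rotations of $A$. It defines the component loss criterion (CLC)

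$$Q(\Lambda)=\sum_{i=1}^p\sum_{r=1}^k h(\lambda_{ir}^2).$$

The CLF is concave if

$$h(wx+(1-w)y)\ge wh(x)+(1-w)h(y) \tag{1}$$

for all $x,y$ in its domain and all $0\le w\le1$. We do not require $h$ to be monotone, continuous, or zero at the origin. The matrix $A$ may have any rank and may have zero rows.

## 3 Concave losses and perfect simple structure

### 3.1 Optimality

The following is Jennrich's theorem in its full generality.

**Theorem 1:** Let $Q$ be a CLC with a concave CLF $h$, and let $\hat\Lambda$ be a rotation of $A$ with perfect simple structure. Then $Q(\Lambda)\ge Q(\hat\Lambda)$ for every rotation $\Lambda$ of $A$.

**Proof:** Write $\Lambda=\hat\Lambda U$ with $U$ orthogonal. The sum $\lambda_{ir}=\sum_s\hat\lambda_{is}u_{sr}$ has at most one nonzero term, so it can be squared term by term. Since $h$ is concave and the $u_{sr}^2$ add to one over $s$ and also over $r$,

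$$Q(\Lambda)=\sum_{i,r}h\Big(\sum_s u_{sr}^2\,\hat\lambda_{is}^2\Big)\;\ge\;\sum_{i,r}\sum_s u_{sr}^2\,h(\hat\lambda_{is}^2)=Q(\hat\Lambda).\qquad\blacksquare \tag{2}$$

For fixed $i$ the numbers $\hat\lambda_{is}^2$ take at most two distinct values. Thus for each $i$ and $r$ the inequality used in (2) is the definition (1) itself, and not even the $k$ point form of Jensen's inequality is required.

The proof is complete at this point. The next two subsections draw further conclusions from (2).

### 3.2 Uniqueness

To say that a method recovers $\hat\Lambda$, one would also like to exclude other minimizers. This takes an additional assumption, since a linear CLF $h(x)=\alpha+\beta x$ gives all rotations the same criterion value.

**Theorem 2:** In addition to the assumptions of Theorem 1, let $k\ge2$ and suppose each column of $\hat\Lambda$ has an element $a$ such that $h$ is not linear on $[0,a^2]$. Then the rotations that minimize $Q$ are exactly those obtained from $\hat\Lambda$ by permuting columns and changing their signs.

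**Proof:** These operations do not alter $Q$, so they produce minimizers. Conversely, let $\hat\Lambda U$ be a minimizer. Then the inequality in (2) is an equality for every pair $i,r$. Fix a column $s$, choose $a=\hat\lambda_{is}$ as in the hypothesis, and let

$$g(w)=h(wa^2)-wh(a^2)-(1-w)h(0),\qquad 0\le w\le1 .$$

The equalities for row $i$ say that $g(u_{sr}^2)=0$ for all $r$.

The function $g$ is concave and vanishes at $0$ and $1$, so it is nonnegative. Since $h$ is not linear on $[0,a^2]$, there is a $w_0$ with $g(w_0)>0$. Every point of $(0,1)$ is a convex combination of $w_0$ and an endpoint, with positive weight on $w_0$. Hence $g>0$ on $(0,1)$, and every $u_{sr}^2$ is $0$ or $1$. An orthogonal matrix with this property is a signed permutation matrix. $\blacksquare$

For a strictly concave CLF, such as the quartimax loss $-x^2$ or the entropy loss $-x\log x$, the condition says only that $\hat\Lambda$ has no zero column. For Jennrich's linear right constant loss $\min(x/b^2,1)$, it says that each column has a loading whose absolute value exceeds the bandwidth $b$.

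### 3.3 Losses for whole columns

The weights in (2) do not depend on the row $i$. One can therefore average all the elements of a column at once, and the loss need not be a sum over rows. Let $x_r(\Lambda)$ denote the vector $(\lambda_{1r}^2,\cdots,\lambda_{pr}^2)$.

**Theorem 3:** Let $H$ be a real valued concave function on a convex set that contains the vectors $x_r(\Lambda)$ for all rotations $\Lambda$ of $A$. Any rotation $\hat\Lambda$ of $A$ with perfect simple structure minimizes $\sum_r H(x_r(\Lambda))$ over these rotations.

**Proof:** With $\Lambda=\hat\Lambda U$, squaring term by term as before gives $x_r(\Lambda)=\sum_s u_{sr}^2\,x_s(\hat\Lambda)$. By Jensen's inequality, the value of $H$ at a convex combination is at least the same combination of its values. Hence

$$\sum_r H(x_r(\Lambda))\ge\sum_r\sum_s u_{sr}^2\,H(x_s(\hat\Lambda))=\sum_s H(x_s(\hat\Lambda)).\qquad\blacksquare$$

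Written for minimization, the orthomax criterion with parameter $\gamma$ has column loss

$$H(z)=-\sum_i z_i^2+\frac{\gamma}{p}\Big(\sum_i z_i\Big)^2=-\sum_i(z_i-\bar z)^2-(1-\gamma)\,p\,\bar z^2,$$

where $\bar z$ is the mean of the $z_i$. The second expression shows that $H$ is concave when $\gamma\le1$. Theorem 3 therefore contains the optimality assertion of Bernaards and Jennrich (2003), including the case $\gamma=1$, which is varimax (Kaiser, 1958). No novelty is claimed for the orthomax case, either in its statement or in its proof.

## 4 Some related arguments

The other routes to Theorem 1 known to us first reduce it, through the invariance of the communalities, to the inequality

$$\sum_{r=1}^k h(w_r)\ge h(t)+(k-1)h(0),\qquad w_r\ge0,\quad t=\sum_r w_r . \tag{3}$$

This is the minimum half of Jennrich's Theorem 2 and is classically attributed to Petrović (1932). Quoting it does not remove any work, because it is just Theorem 1 for a matrix with one row. It can be proved in several ways.

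1. *Chords.* Jennrich normalizes $h$ so that $h(0)=0$ and forms the weights $w_r/t$. He deduces $h(w_r)\ge(w_r/t)h(t)$, sums, and identifies the bound with the loss of a point mass. The trivial case $t=0$ has to be set aside.

2. *Subadditivity.* After the same normalization, one proves $h(x+y)\le h(x)+h(y)$ from two chord inequalities and then uses induction on $k$.

3. *Extreme points.* One shows that the left side of (3) is concave on a simplex, uses the fact that such a function is minimized at a vertex, and checks that all vertices give the same value. Voss et al. (2014) use the extreme point principle for their related problem.

4. *Majorization.* One checks that $(t,0,\cdots,0)$ majorizes $(w_1,\cdots,w_k)$ and applies the Hardy–Littlewood–Pólya inequality (see Marshall, Olkin, and Arnold, 2011).

Each of these needs both the reduction and an argument for (3). The proof in Section 3.1 has no intermediate result. It does not modify $h$, divide by a communality, or treat zero rows separately, and it never computes the minimum value. Its only ingredients are the definition of perfect simple structure, the definition of concavity, and the unit length of the rows and columns of an orthogonal matrix.

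The arguments are of course related. If row $i$ of $\hat\Lambda$ has its nonzero element in column $s$, then $u_{sr}^2$ equals Jennrich's weight $w_r/t$, and the corresponding term of (2) is his chord inequality before normalization. The saving lies in the steps that surround this inequality.

The connection with Schur's work is also direct. If $y$ is a row of $\hat\Lambda$, then $y'y$ is diagonal, and the diagonal of $U'y'yU$ consists of the squared rotated loadings. Line (2) is Schur's argument written out for these matrices and summed over the rows.

## 5 Discussion

An orthogonal rotation of a perfect simple structure replaces its columns of squared loadings by doubly stochastic averages of those columns, and such averaging cannot lower a total concave loss. This one fact proves Jennrich's theorem.

The original proof is already short, so the number of lines saved is necessarily small. The main simplification is that the auxiliary extremal problem disappears. Removing it also removes the need for a criterion that separates over rows, so the same argument covers both concave CLCs and varimax.

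The results concern global minima under orthogonal rotation when perfect simple structure is attainable. They do not exclude other local minima. The argument does not extend as it stands to Thurstone simple structure, where squaring produces cross products, or to oblique rotation, where the weights need not add to one.
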